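# Limits of Edge Recovery in Images with Three or More Connected Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge-preserving denoising depends on finding edges, including those of thin objects such as blood vessels. This paper determines how small a jump can be found when edge curves have no smoothness. An $n\times n$ image is divided into regions that are connected on the pixel grid and have diameter at least $n/10$. The intensity is Lipschitz in each region, jumps by at least $\Delta$ between regions, and is observed in Gaussian noise with standard deviation $\sigma\ge\Delta$. Both $\sigma$ and $\Delta$ are known. If three or more regions are allowed, the minimax Hausdorff error for the edge set is of order $\min\{n,\exp(\Theta(\sigma^4/\Delta^4))\log n\}$ pixels. The smallest jump that can be found uniformly is therefore of order $\sigma(\log n)^{-1/4}$. With only two regions, a jump of order $\sigma(\log n)^{-1/2}$ is enough. Thus a third region changes the threshold, and further regions do not change its order. The lower bound comes from a randomly bent vessel with a bright core and a dark wall.

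*Key Words:* Connected regions, edge detection, Hausdorff distance, jump regression analysis, minimax lower bound, random curves.

## 1 Introduction

Many important objects in medical images are long and thin. They occupy a small fraction of any large neighborhood, and their boundaries cannot be approximated by a few lines. It is useful to know how faint such an object can be before no method can locate it.

Mukherjee and Qiu (2015) address complicated edges with a model that requires the regions to be connected but does not require smooth boundaries. They cluster the intensities in each neighborhood and decide whether an edge is present. Their Theorem 1 asserts that this decision is eventually correct at a non-singular point if the jump exceeds $4\kappa\sigma^2$, where $\kappa=2/(\pi-2)$. They use two clusters, partly because three regions seldom meet, and leave three or more groups for future work. This raises two questions. How small can the jump be, and does a third region matter?

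The relevant literature is of two types. The first assumes geometric regularity of the edges (e.g., Korostelev and Tsybakov 1993, Arias-Castro et al. 2012, Henneuse 2024). The second searches a large family of curves, for example with matched filters (Ofir et al. 2020), and contains the results closest to ours. Arias-Castro et al. (2008) consider a directed lattice path with a known start and mean $\mu>0$ on a zero background. They show that it is detectable if $\mu\gg(\log n)^{-1/2}$ and undetectable if $\mu\ll(\log n)^{-1}(\log\log n)^{-1/2}$. Their lower bound uses the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Berger and Peres (2013) show that any fixed change of a finite label distribution along an infinite planar path from the origin is detectable. Chatterjee and Zeitouni (2018) obtain the $(\log n)^{-1/2}$ upper bound for undirected paths with an unknown start, by iterating quadratic forms motivated by Lacoin (2010). In their problem the exponent $1/4$ occurs only for a suboptimal test.

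In this paper, we show that $(\log n)^{-1/4}$ is the true threshold once three long connected regions are allowed, and we give matching upper and lower bounds for locating the edges. The reason can be seen in a vessel with cross-section
$$\ldots,0,\ -\Delta,-\Delta,\ \Delta,\Delta,\Delta,\Delta,\ -\Delta,-\Delta,\ 0,\ldots$$
Its core, its wall and the background form three regions. The core and the wall cancel in local averages, so the usable evidence per pixel falls from $\Delta/\sigma$ to $\Delta^2/\sigma^2$.

Such cancellation is familiar for signals with independent random signs (Ingster and Suslina 2003), but those signals have many regions. We obtain it with three. To reach the exact order, we also construct a random curve whose overlap with an independent copy has an exponential moment at scale $\log n$, with no additional logarithmic factors.

Section 2 describes the model and the estimator. Section 3 states the theorems, and Section 4 gives the least favorable example. Section 5 contains some remarks. All proofs are in the Appendix.

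## 2 Proposed Methodology

### 2.1 The underlying regression model

Let $\Omega=\{1,\ldots,n\}^2$, with distances measured in pixels. Two pixels are *adjacent* if their Euclidean distance is 1. We observe
$$\xi_u=f(u)+\varepsilon_u,\qquad u\in\Omega,\tag{1}$$
where the $\varepsilon_u$ are i.i.d. $N(0,\sigma^2)$. For $2\le P\le\infty$, let $\mathcal F_n(P,\Delta,L)$ consist of the images, together with their partitions, that satisfy the following conditions.

* **(A1)** $\Omega$ is partitioned into at least two and at most $P$ regions $\Lambda_l$. Each is connected through adjacent pixels and has diameter at least $n/10$.
* **(A2)** On $\Lambda_l$, $f$ equals a function $f_l$ satisfying $|f_l(u)-f_l(v)|\le L|u-v|/n$ for all $u,v\in\Omega$.
* **(A3)** $|f(u)-f(v)|\ge\Delta$ whenever $u$ and $v$ are adjacent and lie in different regions.

A region may be one pixel wide and may wind arbitrarily. The *edge set* $\Gamma$ consists of the pixels adjacent to a pixel of another region. We write $\rho=\sigma/\Delta$ and assume $\rho\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

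### 2.2 A local measure of edge evidence

Squared differences cannot cancel, so we start from
$$X^0_u=\frac1{12\sigma^2}\sum_{v\in\Omega,\ |v-u|=1}\{(\xi_u-\xi_v)^2-2\sigma^2\},\qquad u\in\Omega,\tag{2}$$
with $X^0_u=0$ outside $\Omega$. We amplify this field by a version of the iteration of Chatterjee and Zeitouni (2018).

Let $K=2^I$, let $A\ge3$ be an integer, and put $R_i=2^{AK/2^i}$. Cells of level 0 are the points of $\mathbb Z^2$. For $i<I$, a cell of level $i+1$ is an $R_i\times R_i$ square of cells of level $i$. Cells of level $I$ are called *top cells*, and their side is denoted by $a$. A *block* is an $R\times R$ square of top cells, where $R=R_*^K$, and its side is $M=Ra$. All these tilings are aligned with one corner of $\Omega$.

For two cells of the same level, $\|x-x'\|$ is their maximum-norm distance in cell units. The *surround* of a cell is the $5\times5$ square of cells centered at it. The set $W(y)$ consists of the cells of the next lower level that lie in $y$ or in its eight neighbors. The same terms apply to blocks. Define
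$$X^{i+1}_y=\frac1{C_0R_i\sqrt{\log_2R_i}}\sum_{\substack{x,x'\in W(y)\\ \|x-x'\|>12}}\frac{X^i_xX^i_{x'}}{\|x-x'\|}.\tag{3}$$
A top cell $x$ *raises an alarm* if $|X^I_x|\ge B^K/2$.

### 2.3 Proposed edge recovery procedure

A *chain* is a sequence of $\lceil3\log_2n\rceil$ distinct blocks meeting $\Omega$, with consecutive blocks at distance 1.

**Step 1:** Compute (2) and (3).

**Step 2:** Flag a block $y$ if some top cell in $W(y)$ raises an alarm.

**Step 3:** Accept every chain in which at least half the blocks are flagged. Let $\widehat\Gamma$ be the set of pixels covered by accepted chains, or an arbitrary single pixel if no chain is accepted.

### 2.4 A modification for two regions

When $P=2$, we replace Step 2 as follows. Let $W^\circ(y)$ contain the top cells whose surrounds lie in both $\Omega$ and $W(y)$. For each $x\in W(y)$ and $x'\in W^\circ(y)$ with $\|x-x'\|\ge5$, compute $X^I_x$ from the starting field
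$$X^0_u=\frac1{4\sigma}\sum_{v\in\Omega,\ |v-u|\le1}(\xi_v-\xi_{v+a(x'-x)}),\qquad u\in\Omega,\tag{4}$$
again with $X_u^0=0$ outside $\Omega$. Also let $S_y$ be the sum of (2) over all pixels in $W(y)$ enlarged by one layer of top cells.

Flag $y$ if one of the pairs raises an alarm or if $S_y\ge\tau/2$, where $\tau=R^2a/(900\cdot48\rho^2)$.

### 2.5 Selection of procedure parameters

Put $\mu_0=1/(48\rho^2)$ for the general procedure and $\mu_0=1/(8\rho)$ for the modification. Let $K$ be the smallest power of two that is at least $\mu_0^{-2}$. The numbers $C_0,R_*,B,A$ are absolute constants, chosen in this order in Appendix A.1. Since $a\le2^{2AK}$, we have $M\le e^{C\rho^4}$ in general and $M\le e^{C\rho^2}$ for the modification.

## 3 Some Statistical Properties

Let $d_H$ denote Hausdorff distance, and define
$$\mathcal R_n(P)=\inf_{\widehat\Gamma}\ \sup_{\mathcal F_n(P,\Delta,L)}E\,d_H(\widehat\Gamma,\Gamma),$$
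where the infimum is over all estimators with nonempty values.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for $n\ge n_0(L/\sigma)$ and all $\rho\ge1$.*

*(i) For $3\le P\le\infty$,*
$$c\min\{n,\ e^{c\rho^4}\log n\}\ \le\ \mathcal R_n(P)\ \le\ C\min\{n,\ e^{C\rho^4}\log n\}.$$
*The lower bound holds even for three regions with the known constant intensities $\Delta$, $-\Delta$ and $0$.*

*(ii) $\mathcal R_n(2)\le C\min\{n,\ e^{C\rho^2}\log n\}$.*

Part (i) is the main result. At every fixed noise level, it gives an error of exact order $\log n$ pixels, however complicated the edges are. Part (ii) has the exponent suggested by the work on positive paths, and is included to show that three regions are needed in (i). For example, if $\Delta=\sigma(\log n)^{-1/3}$, then $\mathcal R_n(2)\le n^{o(1)}$, while $\mathcal R_n(3)$ is of order $n$.

Next, consider a uniform version of the decision in Theorem 1 of Mukherjee and Qiu (2015). Let $u_n$ be a central pixel of $\Omega$, and let $h_n\to0$ with $nh_n\ge10\log n$. Within $\mathcal F_n(P,\Delta_n,L)$, we test
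$$H_0:\ \operatorname{dist}(u_n,\Gamma)\ge n/40\qquad\text{against}\qquad H_1:\ \operatorname{dist}(u_n,\Gamma)\le nh_n.$$

**Theorem 2.** *Fix $\sigma$ and $L$, and let $\Delta_n\le\sigma$.*

*(i) If $\Delta_n\ge C\sigma(\log n)^{-1/4}$, then for large $n$ some test has both worst-case error probabilities at most $1/n$. For $P=2$, the condition $\Delta_n\ge C\sigma(\log n)^{-1/2}$ suffices.*

*(ii) If $P\ge3$ and $\Delta_n(\log n)^{1/4}\to0$, then for every sequence of tests the two worst-case error probabilities sum to at least $1-o(1)$.*

## 4 A Least Favorable Example

### 4.1 The center line

We use a random curve of Koch type with $J$ generations. Each generation changes the direction by about $J^{-1/2}$. This keeps the total length within a constant factor, while the direction performs a random walk across scales.

Identify the plane with $\mathbb C$. Put $\beta=J^{-1/2}$ and $\eta=10^{-3}$. For $k\in\mathbb Z$, define
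$$d_k=2^{-|k|},\qquad b_k=\min\{1,(1+|k|)\beta\},\qquad t_k=\begin{cases}d_k/2,&k\le0,\\1-d_k/2,&k\ge0,\end{cases}$$
$$z_k=t_k+\eta d_k(\alpha_k+\mathrm i\,b_k\alpha'_k),$$
where all $\alpha_k,\alpha'_k$ are independent and uniform on $[-1,1]$.

For an oriented segment $e$, let $\phi_e$ be the complex affine map taking $[0,1]$ to $e$. The *children* of $e$ are $e_k=\phi_e([z_k,z_{k+1}])$, $k\in\mathbb Z$, with a fresh copy of $(z_k)$ for every segment. Let $\mathcal G_s(e)$ be the set of descendants of generation $s$. The segments in $\mathcal G_J(e)$, together with the endpoints from earlier generations, form a curve $\gamma_e$ joining the ends of $e$.

It is convenient to spread the length of each segment over a thin neighborhood. Let $\omega$ be the continuous function on $[0,1]$ that interpolates $\omega(t_k)=b_kd_k$ linearly. Put
$$D=\{p:0\le\operatorname{Re}p\le1,\ |\operatorname{Im}p|\le10\eta\,\omega(\operatorname{Re}p)\},\qquad g(p)=\frac{\mathbf 1_D(p)}{20\eta\,\omega(\operatorname{Re}p)}.$$
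Then $g$ is a probability density under which the real part is uniform. Let $g_e$ be $|e|$ times the image of $g(p)\,dp$ under $\phi_e$, and let $\nu_{e,s}=\sum_{e'\in\mathcal G_s(e)}g_{e'}$. We write $O(x,r)$ for the closed disc with center $x$ and radius $r$.

**Proposition 1.** *Let $w$ be measurable, with $0\le w\le\lambda$ and $\int_{O(x,r)}w\le\lambda r$ for all $x$ and $r$. If $|e|\le3^J$ and $\lambda J\le c$, then*
$$E\exp\Big(\int w\,d\nu_{e,J}\Big)\le1+C\lambda J.$$

### 4.2 The vessel

Fix an integer $x_0\in[n/4,n/2]$. The base image $f_0$ equals $\Delta$ in columns $x\le x_0$, equals $-\Delta$ in the next two columns, and equals 0 elsewhere. Let $m=200\lceil\rho\rceil$, and take integers $J,T\ge1$ with $mT3^J\le n/10$.

Let $\gamma$ be the concatenation of $T$ independent curves built on the segments $[1+(j-1)3^J,\,1+j3^J]$, $1\le j\le T$. Consider the lattice sites whose centered closed unit squares meet $\gamma$. They form a connected set in the half-plane $x\ge1$. By a fixed rule, select in this set a self-avoiding path of adjacent sites $q_1,q_2,\ldots$ from $(1,0)$ to $(1+T3^J,0)$. Add $q_0=(0,0)$.

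Choose a pixel corner $o$ on the middle half of the line $x=x_0+1/2$, and define the knots
$$Y_i=o+m(q_i+U_i/100).$$
The coordinates of the $U_i$ are independent with density $(1-|t|)_+$, except that the first coordinate of $U_0$ is zero. Each segment $[Y_{i-1},Y_i]$ has slope at most $1/49$ relative to a coordinate axis. Let $\bar Y_i$ be the pixel corner nearest to $Y_i$, and place a box of $20\times20$ pixels around it. Define the profile
$$\Psi=\mathbf 1_{(-2,2]}-\mathbf 1_{(-4,-2]\cup(2,4]},\qquad\text{so that}\qquad\int\Psi=0.$$
We obtain $f$ from $f_0$ by inserting three kinds of pieces.

* **Links.** For a horizontal step, set $f(x,y)=\Delta\Psi(y-y_i(x))$ on the eight-pixel band around the segment, in each column strictly between the two boxes. Here $y_i(x)$ is the height of the segment. For a vertical step, exchange the coordinates.
* **Joints.** In box $i\ge1$, draw the axis-parallel half-lines from $\bar Y_i$ in the directions of the one or two neighbors of $q_i$ on the path. Pixels at maximum-norm distance less than 2 from their union receive $\Delta$. Pixels at distance between 2 and 4 receive $-\Delta$. This gives a straight piece, an elbow or an end cap.
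* **Root.** In the right half of box 0, insert a straight horizontal piece. Its core passes through the two dark columns.

Successive cross-sections are displaced by at most one pixel, and the vessel touches neither itself nor the frame. The core is joined to the left part of the image. The dark wall runs out along one side of the core, around the cap, and back along the other side. The background stays connected. Thus $f_0,f\in\mathcal F_n(3,\Delta,0)$, and
$$d_H(\Gamma(f),\Gamma(f_0))\ge mT3^J.\tag{5}$$

**Proposition 2.** *Let $J_*=\max\{1,\lfloor c_*\rho^4\rfloor\}$ for a sufficiently small absolute constant $c_*$. If $1\le J\le J_*$, and $f,f'$ are independent copies with the same $o$, then*
$$E\exp\{\langle f-f_0,f'-f_0\rangle/\sigma^2\}\le\exp\{C\rho^{-2}+CTJ\rho^{-4}\}.$$

## 5 Concluding Remarks

For images with long connected regions, the fixed jump size in the edge test of Mukherjee and Qiu (2015) can be reduced to a multiple of $\sigma(\log n)^{-1/4}$ by a different test. If three regions are allowed, no procedure improves this order uniformly. The least favorable images depend on $n$, so the lower bound does not conflict with asymptotic statements about one fixed image.

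The constants in the two exponents of Theorem 1(i) do not match, and those in our procedure are too large for practical use. We have also assumed Gaussian noise with known $\sigma$ and $\Delta$. Sharp constants and adaptation to unknown noise are not addressed here.

## Appendix: Proofs

### A.1 The upper bounds

If $M>n^{1/4}$, the upper bounds in Theorem 1 follow from $d_H\le\sqrt2\,n\le\sqrt2M^4$. So assume $M\le n^{1/4}$, which also implies $\rho\le\log n$. Call a cell or block *hit* if it meets $\Gamma$, and *clear* if its surround does not meet $\Gamma$.

**Lemma 1.** *Every pixel of $\Gamma$ starts a path in $\Gamma$, with diagonal steps allowed, that reaches maximum-norm distance at least $n/40$.*

*Proof.* Let $u\in\Lambda_1$ and $v\in\Lambda_2$ be adjacent. Let $G$ be the component of $\Omega\setminus\Lambda_1$ containing $v$. Both $G$ and $\Omega\setminus G$ are connected, so the grid edges between them form a minimal cut. By planar duality, this cut is a cycle of the dual graph. The cycle visits the outer face at most once. Hence the cut edges can be ordered so that consecutive ones lie on a common unit square.

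Their endpoints lie in $\Gamma$, include $u$, and are connected when diagonal steps are allowed. Suppose they fit in a square of side less than $n/20$. The rest of $\Omega$ is connected and lies on one side of the cut. Then $\Lambda_1$ or $\Lambda_2$ lies inside the square, contradicting (A1). ∎

In particular, a hit cell of side $a'$ has a hit cell at every distance $j\le n/(40a')$.

**Lemma 2.** *Suppose that each $X^0_u$ is a polynomial of degree at most 2 in independent Gaussian variables attached to the pixels, and uses only the surround of $u$. Given $B\ge1$, the constant $A$ can be chosen so that the following hold for every top cell $y$.*

*(i) If all $X_u^0$ entering $X^I_y$ have mean zero and variance at most 1, the alarm probability is at most $4B^{-2K}$.*

*(ii) If $y$ is hit, and these $X^0_u$ have nonnegative means that are at least $\mu_0$ on $\Gamma$, the alarm probability is at least $200^{-K}$.*

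*Proof.* By induction, $X^i_x$ uses only the surround of $x$. Families indexed by sets more than 4 apart are therefore independent.

(i) Assume that the variables of level $i$ have mean zero and variance at most 1. Then (3) has mean zero. In its square, $E(X_xX_{x'}X_zX_{z'})$ vanishes unless $\|x-z\|\le4$ and $\|x'-z'\|\le4$, possibly after exchanging $z$ and $z'$. In that case it factors into two expectations of absolute value at most 1, and $\|z-z'\|\ge\|x-x'\|/3$. So the sum in (3) has second moment at most
$$C\sum_{x\ne x'}\|x-x'\|^{-2}\le CR_i^2\log_2R_i.$$
A large $C_0$ preserves the variance bound. Chebyshev's inequality gives (i).

(ii) All means stay nonnegative, by independence. Suppose that hit cells of level $i$ have mean at least $\mu_i$, and take a hit cell of level $i+1$. By Lemma 1, at least $R_i/2$ hit cells of level $i$ lie within distance $R_i/2$ of one of its hit subcells. Each of these has a hit partner at every distance $13,\ldots,R_i/2$. All these pairs occur in (3). So we may take
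$$\mu_{i+1}=c_1\mu_i^2\sqrt{\log_2R_i}$$
for an absolute constant $c_1$.

The numbers $y_i=c_1\mu_i\sqrt{(\log_2R_i)/2}$ satisfy $y_{i+1}=y_i^2$ and $y_0\ge c_1\sqrt{A/2}$. Hence $\mu_I\ge(c_1\sqrt{A/2})^{K-1}\ge B^K$ when $A$ is large.

A Gaussian polynomial $X$ of degree at most $d$ satisfies $EX^4\le9^d(EX^2)^2$ (Janson 1997, Chapter 5). Here $d\le2K$ and $EX^2\ge B^{2K}$. The Paley–Zygmund inequality, applied to $X^2$, bounds the alarm probability below by $\frac9{16}81^{-K}\ge200^{-K}$. ∎

**Lemma 3.** *Let $\delta=2^{-250}$. For suitable constants and $n\ge n_0(L/\sigma)$, a clear block is flagged with probability at most $\delta$, and a hit block is unflagged with probability at most $\delta$.*

*Proof.* A flag uses only the surround of its block $y$. There, replace every $f_l$ by its value at one fixed pixel. The mean vector changes by at most $40LM^2/n$ in Euclidean norm. For large $n$, the law of these data changes by at most $\delta/2$ in total variation, and the jumps remain at least $\Delta/2$. It suffices to obtain errors at most $\delta/2$ in this piecewise constant model.

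For (2), all means are nonnegative, and they are at least $1/(48\rho^2)$ on $\Gamma$. Off $\Gamma$, the mean is zero and the variance is at most 1. A clear block is therefore flagged with probability at most $36R^2B^{-2K}$. If $y$ is hit, Lemma 1 supplies $\lceil R/5\rceil$ hit top cells in $W(y)$ at mutual distances at least 5. Their alarms are independent, so all fail with probability at most $\exp(-200^{-K}R/5)$. Choose $R_*$ large and then $B$ large.

Now consider the two-region modification. The variance formula for a squared Gaussian, together with the bounded range of dependence, gives
$$\operatorname{Var}S_y\le C(R^2a^2+ES_y).$$
Also $R\ge R_*K\ge R_*\rho^2$. A clear block has $ES_y=0$, so it is flagged with probability at most $324R^4B^{-2K}+C/R_*^2$. For a hit block, $|W^\circ(y)|\ge R^2/2$, and there are two cases.

Suppose at least $R^2/4$ cells of $W^\circ(y)$ are clear. Greedily assign clear partners to the $\lceil R/5\rceil$ hit cells above, keeping all chosen cells at mutual distances at least 5. This is possible because each choice excludes at most 81 cells. Since there are only two levels, the means in (4) have a common sign for each pair, and have absolute value at least $1/(8\rho)$ on $\Gamma$. A common sign does not affect (3). The previous bound on the miss probability therefore applies.

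Otherwise, at least $R^2/100$ cells of $W(y)$ are hit. By Lemma 1, each has at least $a$ edge pixels in its $3\times3$ neighborhood. Thus $S_y$ includes at least $R^2a/900$ edge pixels, and $ES_y\ge\tau$. Chebyshev's inequality bounds the miss probability by $C/R_*^2$. Again, choose $R_*$ and then $B$. ∎

Write $N=\lceil3\log_2n\rceil$. There are at most $n^28^N$ chains. Any set of at least $N/2$ blocks contains at least $N/50$ whose indices agree modulo 5, and their flags are independent. The probability that some chain of clear blocks is accepted, or some chain of hit blocks is rejected, is therefore at most
$$n^28^N2^N\delta^{N/50}=n^22^{-N}\le1/n.$$
Outside this event, Lemma 1 shows that $\Gamma\subset\widehat\Gamma$. Also, every accepted chain contains a block that is not clear. Hence
$$\Pr\{d_H(\widehat\Gamma,\Gamma)>CM\log n\}\le1/n.\tag{6}$$
This proves the upper bounds in Theorem 1.

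The assumptions of Theorem 2(i) ensure that $M\le n^{1/4}$. That statement follows from (6) by rejecting $H_0$ when $\operatorname{dist}(u_n,\widehat\Gamma)\le n/80$.

### A.2 Geometry of the random curve

Put $\ell_k=t_{k+1}-t_k=\frac12\min(d_k,d_{k+1})$, $v_k=z_{k+1}-z_k$ and $\phi_k(p)=z_k+v_kp$. The definitions give
$$|\operatorname{Re}v_k-\ell_k|\le6\eta\ell_k,\qquad|\operatorname{Im}v_k|\le12\eta b_k\ell_k.$$
Since $\sum_k\operatorname{Re}v_k=1$, it follows that
$$|v_k|\le\tfrac13,\qquad\sum_k|v_k|\le1+C\sum_kb_k^2\ell_k\le1+C/J.\tag{7}$$
Thus $\nu_{e,s}$ has total mass at most $C|e|$ for every $s\le J$.

Let $D_k$ be the part of $D$ with real part in $[t_k-\eta d_k,\ t_{k+1}+\eta d_{k+1}]$. Each point belongs to at most two of these sets. The diameter of $D_k$ is at most $Cd_k$, and $g\asymp1/(b_kd_k)$ on it.

**Lemma 4.**

*(i) $\phi_k(D)\subset D_k$. Every $p\in\phi_k(D)$ satisfies $|p-z_k|\le2\operatorname{Re}(p-z_k)$ and $|z_{k+1}-p|\le2\operatorname{Re}(z_{k+1}-p)$.*

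*(ii) For every realization, $\nu_{e,s}(O(x,r))\le Cr$ for all $s\le J$, $x$ and $r$.*

*(iii) For $e=[0,1]$, the measure $\Pi=E\sum_{k<l}g_{e_k}\otimes g_{e_l}$ satisfies $\int|p-q|^{-1}\,d\Pi(p,q)\le C$.*

*Proof.* (i) We have $\omega(x)\le\min\{\beta,2x,2(1-x)\}$. Seen from either endpoint, $D$ therefore lies within angle $0.02$ of $[0,1]$. Also $|\arg v_k|\le0.02$. These facts give the two inequalities.

Put $\omega_k=\min\{\omega(t_k),\omega(t_{k+1})\}$. Then $\omega_k\ge2\beta\ell_k$, and the larger of the two values is at most $2\omega_k$. For $p\in\phi_k(D)$,
$$|\operatorname{Im}p|\le2\eta\omega_k+10\eta\beta|v_k|\le8\eta\omega_k.$$
The real part of $p$ lies in the interval defining $D_k$, where $\omega\ge0.9\omega_k$. Hence $p\in D_k$.

(ii) By scaling, take $e=[0,1]$. The case $s=0$ holds because the real part is uniform under $g$. Let $s\ge1$. The children whose sets $\phi_k(D)$ come within $r$ of an endpoint of $e$ have total length at most $Cr$. This proves the bound for discs centered at an endpoint.

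Next, consider a vertical strip of width $r$ containing $0$, $1$ or some $z_k$. The children lying wholly in the strip carry mass at most $Cr$. At most two other children contribute, and each has an endpoint in the strip. By (i), their mass in the strip lies within $2r$ of that endpoint. The endpoint bound, applied to these two children, shows that
$$\nu_{e,s}(\text{strip})\le Cr.\tag{8}$$

Finally, take any disc. If the vertical strip that it spans contains one of the listed points, apply (8). Otherwise it meets at most one $\phi_k(D)$. Pass to that child and repeat, stopping at the latest when $s=0$. No constant is lost in this descent.

(iii) Suppose $p\in\phi_k(D)$, $q\in\phi_l(D)$, $k<l$ and $|p-q|\le r\le1$. Both real parts are within $r$ of $\operatorname{Re}z_{k+1}$. There are at most $C\log(2/r)$ vertices with $d_k>r$, and all other vertices are within $Cr$ of 0 or 1. By (8) with $s=1$,
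$$\Pi\{|p-q|\le r\}\le Cr^2\log(2/r).$$
Summing over dyadic $r$ proves (iii). ∎

### A.3 Proof of Proposition 1

Define
$$H(e)=\int w\,dg_e,\qquad Q(e)=E\sum_{k<l}H(e_k)H(e_l).$$
We bound the sums of $H$ and $Q$ over descendants, and then close a quadratic recursion. The last step follows a principle familiar from nonlinear integral equations (Kalton and Verbitsky 1999).

**Step 1: A uniform bound.** The contribution of $D_k$ to $H(e)$ is at most $C\lambda/b_k$, by the growth condition on $w$. It is also at most $C\lambda|e|d_k$, since $w\le\lambda$. Use the first bound for $|k|\le2J$ and the second for the other $k$. Since $1/b_k\le1+\sqrt J/(1+|k|)$, we obtain
$$H(e)\le C\lambda J\qquad\text{whenever }|e|\le3^J.\tag{9}$$

**Step 2: Separating position from direction.** Put $N_k=\lfloor1/b_k\rfloor$. Let $V_k$ be a complex random variable for which $\log(|V_k|/\ell_k)$ is uniform on $[-1,1]$. Let its argument be independent of its modulus, with the Fejér density
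$$\frac1{2\pi}\sum_{|t|<N_k}(1-|t|/N_k)\cos t\theta.$$
We claim that, for every $p\in D$ and measurable $F\ge0$,
$$E\{|v_k|F(\phi_k(p),v_k)\}\le C\int_{D_k}g(x)\,EF(x,V_k)\,dx.\tag{10}$$

The map $(z_k,z_{k+1})\mapsto(\phi_k(p),v_k)$ has determinant 1. So the latter pair has density at most $C(b_kd_k^2)^{-2}$. Its first component lies in $D_k$. Its second satisfies $|\log(|v_k|/\ell_k)|\le1$ and $|\arg v_k|\le b_k$. On that set, the planar density of $V_k$ is at least $c/(b_kd_k^2)$. Together with $|v_k|\le d_k$ and $g\asymp1/(b_kd_k)$, this proves (10).

For $1\le s\le J$, each $e'\in\mathcal G_s(e)$ has $\phi_{e'}=\phi_e\circ\phi_k\circ\Phi$. Here $\Phi$ is a composition of $s-1$ further maps. It is independent of $\phi_k$ and maps $D$ into $D$. The law of the family of these $\Phi$ does not depend on $k$, and (7) gives $\sum_\Phi|\Phi'|\le C$.

Condition on $\Phi$ and apply (10) at the point $\Phi(p)$, with $F(x,v)=w(\phi_e(x))$. Integrating against $g(p)\,dp$ and summing gives
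$$E\sum_{e'\in\mathcal G_s(e)}H(e')\le CH(e),\qquad 0\le s\le J.\tag{11}$$
The constant does not depend on $s$, because (10) is used only once.

**Step 3: Spreading of the direction.** Put $m_0=E\sum_k|v_k|$. Let $\zeta_1,\zeta_2,\ldots$ be i.i.d. with the length-biased law $m_0^{-1}E\sum_k|v_k|\delta_{v_k}$, independently of $V_k$. For a nonzero complex number $z$, put $Z=zV_k\zeta_1\cdots\zeta_{s-1}$. We claim that
$$E\{|Z|\,w(x+Z)\}\le C\lambda\sqrt{J/s},\qquad1\le s\le J,\tag{12}$$
uniformly in $x$, $z$ and $k$.

Condition on all $|\zeta_i|$ and $\theta_i=|\arg\zeta_i|$. By symmetry under conjugation, the signs of the arguments are independent and fair. Conditionally, $\log|Z|$ is uniform on an interval of length 2. The argument of $Z$ is independent of it, and Fourier expansion bounds its density by
$$\Theta=\sum_{|t|<N_k}\prod_{i<s}|\cos t\theta_i|.$$
Thus $Z$ lies in an annulus $r\le|Z|\le e^2r$, with planar density at most $\Theta/r^2$. The growth condition bounds the conditional expectation in (12) by $C\lambda\Theta$.

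The term $k=0$ in the law of $\zeta_i$ shows that $\Pr(c\beta\le\theta_i\le\beta)\ge c$. For $|t|<N_k\le1/\beta$, this gives $E|\cos t\theta_i|\le\exp(-ct^2/J)$. Therefore
$$E\Theta\le\sum_{|t|\le\sqrt J}\exp\{-ct^2(s-1)/J\}\le C\sqrt{J/s},$$
which proves (12).

**Step 4: Pairs.** For any segment $e'$,
$$Q(e')=|e'|^2\int w(\phi_{e'}(p))\,w(\phi_{e'}(q))\,d\Pi(p,q).$$
Let $e'\in\mathcal G_s(e)$ with $s\ge1$, and put $z=\phi_e'\cdot(q-p)$. The integrand, including the factor $|e'|^2$, equals
$$\frac{|e|\,|\Phi'|}{|p-q|}\,|v_k|\,F(\phi_k(\Phi(p)),v_k),$$
where
$$F(x,v)=w(\phi_e(x))\,|zv\Phi'|\,w(\phi_e(x)+zv\Phi').$$
Apply (10) conditionally on $\Phi$. The resulting bound depends on $\Phi$ only through $\Phi'$. Taking expectations and summing with the weights $|\Phi'|$ replaces $\Phi'$ by $\zeta_1\cdots\zeta_{s-1}$, at the cost of a factor $m_0^{s-1}\le C$. Now (12) and Lemma 4(iii) give
$$E\sum_{e'\in\mathcal G_s(e)}Q(e')\le C\lambda\sqrt{J/s}\,H(e).$$

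For $s=0$, bound one factor by (9) when $l=k+1$, and use independence when $l\ge k+2$. With (9) and (11), this gives $Q(e)\le C\lambda JH(e)$. Since $\sum_{1\le s\le J}\sqrt{J/s}\le2J$, we conclude that
$$\sum_{s=0}^{J}E\sum_{e'\in\mathcal G_s(e)}Q(e')\le C\lambda JH(e).\tag{13}$$

**Step 5: The exponential moment.** Put $\mathcal U_j(e)=E\exp(\int w\,d\nu_{e,j})-1$. We prove by induction on $j\le J$ that
$$\mathcal U_j(e)\le A_0H(e)\qquad\text{whenever }|e|\le3^j,\tag{14}$$
where $A_0\ge2$ is an absolute constant. For $j=0$, this follows from $H(e)\le\lambda\le1$.

Assume (14) at all levels below $j$, and write $u_k=\mathcal U_{j-1}(e_k)$. If $\lambda J$ is small in terms of $A_0$, then (9) and (11) give $u_k\le1$ and $\sum_kEu_k\le1$. Given the children, their descendants are independent. Hence
$$\mathcal U_j(e)=E\prod_k(1+u_k)-1=E\sum_ku_k+E\sum_{k<l}u_ku_l\prod_{k<i<l}(1+u_i).$$
In the last product, bound the factors with $i=k+1$ and $i=l-1$ by 2. The remaining factors are independent of $(u_k,u_l)$. Separate them into odd and even indices and apply Cauchy–Schwarz. Their product has expectation at most $\prod_i(1+3Eu_i)^{1/2}\le e^{3/2}$. Consequently,
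$$\mathcal U_j(e)\le E\sum_k\mathcal U_{j-1}(e_k)+18A_0^2Q(e).$$

The same inequality holds at every lower level. Iterating it and using (11) and (13), we get
$$\mathcal U_j(e)\le(C_1+C_2A_0^2\lambda J)H(e),$$
where $C_1\ge1$ and $C_2$ do not depend on $A_0$. Take $A_0=2C_1$, and then take $\lambda J$ small. This proves (14), and (9) completes the proof. ∎

### A.4 Proof of Proposition 2

Condition on both center lines, so that only the variables $U_i$ and $U_i'$ are random. Let $\psi$ denote a link or a joint, divided by $\Delta$ and extended by zero. We first show that
$$\sum_u\{E\psi(u)\}^2\le C/m^2,\qquad\sum_{u,v}\{E\psi(u)\psi(v)\}^2\le C.\tag{15}$$
A joint has at most 400 pixels and covers any given pixel with probability at most $C/m^2$. Both bounds follow in this case.

For a horizontal link, Jensen's inequality allows us to condition also on the abscissae of its two knots. This fixes its columns. The two knot heights are independent, and their joint density has Lipschitz constant at most $C/m^3$. The height $y_i(x)$ is a convex combination of them, so its density has Lipschitz constant at most $C/m^2$. Since $\int\Psi=0$, we obtain $|E\psi(u)|\le C/m^2$. Only $Cm^2$ pixels can be covered, which gives the first bound.

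Now take two columns at distance $j\ge1$. The linear map from the knot heights to the heights in these columns has determinant of order $j/m$, and its inverse has norm at most $Cm/j$. The joint density of the two column heights therefore has Lipschitz constant at most $C/(mj^2)$. Using $\int\Psi=0$ again, we get
$$|E\psi(u)\psi(v)|\le\frac C{m(1+j)^2}.$$
This also holds for $j=0$, because $\Pr\{\psi(u)\ne0\}\le C/m$. The expectation vanishes unless the two rows differ by at most $j+8$. So the second sum in (15) is at most
$$Cm^2\sum_{j\ge0}\frac{1+j}{m^2(1+j)^4}\le C.$$
Vertical links are handled in the same way.

Take one piece from each vessel and put $S=\langle\psi,\psi'\rangle$. Independence, (15) and Cauchy–Schwarz give $|ES|\le C/m^2$ and $ES^2\le C$. Also $|S|\le Cm$ and $m\asymp\rho$. For any fixed $r$, the variable $rS/\rho^2$ is thus bounded, and Taylor's formula yields
$$E\exp(rS/\rho^2)\le\exp(C_r\rho^{-4}).\tag{16}$$

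Assign to each site $q_i$, $i\ge1$, its joint and the preceding link. These pieces lie within $2m$ of $o+mq_i$. Hence at most $4N$ pairs of pieces can overlap, where
$$N=\#\{(i,j):i,j\ge1,\ |q_i-q'_j|\le4\}.$$
Because both paths are self-avoiding, each such pair shares a knot with a bounded number of the other pairs. We can therefore divide the pairs into a bounded number of classes, with independent inner products inside each class. The roots contribute at most $C\Delta^2$ to the total inner product. Hölder's inequality and (16), followed by averaging over the center lines, give
$$E\exp\{\langle f-f_0,f'-f_0\rangle/\sigma^2\}\le e^{C\rho^{-2}}\,E\exp(CN\rho^{-4}).\tag{17}$$
If $J=1$, then $N\le CT$ and the proof is complete.

Otherwise, let $\nu$ be the sum of the $T$ measures $\nu_{e,J}$ belonging to $\gamma$, and define $\nu'$ likewise. A disc of radius $r$ meets at most $2+2r/3^J$ of the $T$ supports. By (7) and Lemma 4(ii), each contributes at most $C\min(r,3^J)$. Thus $\nu'(O(x,r))\le Cr$.

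For $x\in\gamma$, connectedness shows that the final segments meeting $O(x,1/2)$ have total length at least $1/2$. Each has length at most 1, so $\nu(O(x,2))\ge1/2$. It follows that $\nu(O(q_i,3))\ge1/2$ for $i\ge1$, and similarly for $\nu'$. Since these discs have bounded overlap,
$$N\le C\int\nu'(O(x,10))\,\nu(dx).$$
Condition on $\nu'$. The function $w(x)=C\rho^{-4}\nu'(O(x,10))$ satisfies the assumptions of Proposition 1 with $\lambda=C'\rho^{-4}$, provided $c_*$ is small. The $T$ parts of $\nu$ are independent, so
$$E\exp(CN\rho^{-4})\le(1+CJ\rho^{-4})^T.$$
Together with (17), this proves the proposition. ∎

### A.5 The lower bounds

Adding independent noise cannot make either problem easier, so we may assume $\rho\le\log n$. Let $\chi^2$ be the chi-square divergence of the mixture law of the data from their law under $f_0$. Integrating the Gaussian likelihood ratios gives
$$1+\chi^2=E\exp\{\langle f-f_0,f'-f_0\rangle/\sigma^2\}.$$
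The two error probabilities of any test sum to at least $1/\{2(1+\chi^2)\}$, and also to at least $1-\sqrt{\chi^2}$ (Tsybakov 2009, Section 2.4).

By (5), an edge estimator with error less than $mT3^J/2$ distinguishes $f_0$ from every vessel image. A bounded $\chi^2$ therefore implies
$$\mathcal R_n(3)\ge c\,mT3^J.\tag{18}$$
The bound in Proposition 2 is at most $e^{C_3T}$ for an absolute constant $C_3$.

*Proof of the lower bound in Theorem 1.* First suppose $3^{J_*}\le\sqrt n$. Take $J=J_*$ and $T=\lfloor\log n/(4C_3)\rfloor$. For large $n$, we have $T\ge1$ and $mT3^J\le n/10$. A vessel stays within vertical distance $2m3^J$ of $o$. Hence there are at least $n^{1/4}$ choices of $o$ whose vessels always have disjoint supports. Choose $o$ uniformly among them. Different choices give inner product zero, so
$$\chi^2\le n^{-1/4}e^{C_3T}\le1.$$
Now (18) gives $\mathcal R_n(3)\ge ce^{c\rho^4}\log n$.

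Next suppose $3^{J_*}>\sqrt n$. Take $T=1$, fix $o$, and let $J$ be the largest integer at most $J_*$ with $m3^J\le n/10$. Then $\chi^2\le e^{C_3}$, and
$$m3^J\ge\min\{n/30,\ 3^{J_*}\},\qquad3^{J_*}\ge n^{1/4}3^{J_*/2}\ge ce^{c\rho^4}\log n.$$
Again (18) gives the required bound. Since the classes increase with $P$, it holds for every $P\ge3$. ∎

*Proof of Theorem 2(ii).* Here $\rho^4/\log n\to\infty$. Take $T=1$ and the integer $J$ with $n/30<m3^J\le n/10$. For large $n$, we have $J\le J_*$. Choose $x_0$ and $o$ so that $o+m(1+3^J,0)$ is within distance 1 of $u_n$.

Then $f_0$ satisfies $H_0$. The cap of every vessel has an edge pixel within $\sqrt2m/100+5\le10\log n$ of $u_n$, so every $f$ satisfies $H_1$. By Proposition 2,
$$\chi^2\le\exp\{C\rho^{-2}+C\rho^{-4}\log n\}-1\longrightarrow0.$$
The two error probabilities of any test therefore sum to at least $1-o(1)$. ∎
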